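\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\vdashC}{\vdash_{\mathrm{Cas}}}
\newcommand{\nr}{{\sim}}
\newcommand{\eM}{\mathcal M}
\newcommand{\eT}{\mathcal T}
\newcommand{\ok}{\mathrm{ok}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\keep}{\mathrm{keep}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\rej}{\mathrm{rej}}

\begin{document}
\title{Reusing eigenvariables: when finite Kripke countermodels can be made small}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the proof-search game of intuitionistic first-order logic, without
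function symbols or equality, when every quantifier has to reuse a single
eigenvariable. If no eigenvariable quantifier depends on an instantiated
variable, this game decides whether a \emph{finite} Kripke countermodel exists,
and linearly many elements suffice. Hence finite validity is
\textsc{Expspace}-complete at the level $\Pi_2$ of the Mints hierarchy, where
provability is undecidable. For the language with all connectives and with free
variables, we also classify the subword-closed classes of quantifier patterns
by the finite model property and by the decidability of finite validity.
\end{abstract}

\section{Introduction}

Proof search in intuitionistic first-order logic can be seen as a game in which
Eros builds a proof and Afrodite builds a Kripke countermodel \cite{Urzyczyn}.
The elements of her model are the eigenvariables of the game. Zielenkiewicz
\cite{Zielenkiewicz} starts from a class with the small model property and
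studies what the size of the models says about the variables in her strategies.
We ask the converse question. Suppose that Afrodite gets just one eigenvariable
for each quantifier, and must use it again whenever the play returns to that
quantifier. Which formulas can she still refute? And for which classes of
quantifier patterns is the small model hypothesis true in the first place?

Earlier work on such classes is mostly about provability. Orevkov
\cite{Orevkov} classified the pseudoprenex formulas. In the Mints hierarchy the
level $\Pi_1$ is decidable \cite{Mints} but co-2-\textsc{Nexptime}-hard
\cite{SUW}. The level $\Pi_2$, which corresponds to the Bernays--Sch\"onfinkel
class, is undecidable even with unary predicates \cite{SUZ}. As for finite
models, Rybakov \cite{Rybakov} proved a Trakhtenbrot theorem for $\bot$-free
formulas with one unary predicate and two variables, which may be quantified
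many times. Pyltsyn \cite{Pyltsyn} characterised finite validity by a game in
which the refuter adds any finite number of elements in a move, so that the game
gives no bound on their number. The closest positive result is due to
Bezhanishvili, Brantley and Ilin \cite{BBI}. It is the finite model property of
the calculus $\mathrm{M^+IPC}$, the one-variable fragment of intuitionistic
logic extended with Casari's schema.

We answer the first question for \emph{detached} formulas, those in which no
quantifier that creates an eigenvariable depends on a variable instantiated by
Eros. They include $\Pi_2$ and the one-variable fragment. For such a formula,
Afrodite wins with reused eigenvariables exactly when there is a finite
countermodel, and exactly when the formula cannot be derived with Casari's
schema (Theorem~\ref{thm:game}). So finite validity is
\textsc{Expspace}-complete for $\Pi_2$, and \textsc{Pspace}-complete for $\Pi_1$
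and for one-variable formulas (Theorem~\ref{thm:complexity}). It also follows
that $\mathrm{M^+IPC}$ is \textsc{Pspace}-complete.

One dependent quantifier is enough to lose all of this. Finite validity is
undecidable for sentences $\forall x\exists y\,\theta\to\eta$ with two
quantifier \emph{occurrences}, one unary predicate and one propositional letter
(Theorem~\ref{thm:AE}). Together these results answer the second question for
all subword-closed classes of patterns, in the language with all connectives and
with free variables (Theorem~\ref{thm:classes}).

Section~\ref{sec:prelim} fixes the terminology, Section~\ref{sec:game} treats
the game, and Section~\ref{sec:machines} gives the undecidability results and
the classification. The proofs do not use the theorems of \cite{Zielenkiewicz}.

\section{Preliminaries}
\label{sec:prelim}

Formulas are built from atoms and $\bot$ by $\land,\lor,\to,\forall,\exists$.
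There are no function symbols, constants or equality. Predicates of arity zero
are called propositional letters. Formulas may have free variables, and
$\psi[u:=a]$ is the result of substituting $a$ for the free occurrences of $u$.
In the formula $\varphi$ under consideration we first rename the bound
variables, so that they differ from one another and from the free ones. After
that we never rename them.

An occurrence of a subformula in $\varphi$ is \emph{positive} if it lies in the
antecedents of an even number of implications, and \emph{negative} otherwise.
This gives four kinds of quantifiers. The kinds $\forall^+$ and $\exists^-$ are
\emph{eigenquantifiers} (also known as strong quantifiers) and they bind
\emph{eigenvariables}. The kinds $\forall^-$ and $\exists^+$ are \emph{choice
quantifiers} and they bind \emph{choice variables}. A formula is in $\Pi_1$ if
it has no choice quantifiers, in $\Sigma_1$ if it has no eigenquantifiers, and
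in $\Pi_2$ if no eigenquantifier is in the scope of a choice quantifier.

\begin{definition}[detached formula]
A formula is \emph{detached} if no subformula that begins with an
eigenquantifier has a free choice variable.
\end{definition}

Every $\Pi_2$ formula is detached. So is every formula written, before renaming,
with a single variable, because all its quantified subformulas are closed.

\subsection{Models}

A Kripke model has a partially ordered set $C$ of states and, for each $c\in C$,
a structure with a nonempty domain $A_c$. Domains and relations may grow along
the order. Forcing, written $c\models\varphi$, is defined as usual, and
intuitionistic logic is sound and complete for it. The \emph{elements} of the
model are the members of $\bigcup_c A_c$. As in \cite{Zielenkiewicz}, the
\emph{size} of a model is the number of states plus the number of elements, and
the model is \emph{finite} if its size is. A \emph{countermodel} of $\varphi$ is
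a model in which $\varphi$ fails at some state under some valuation. A formula
is \emph{finitely valid} if it has no finite countermodel.

A model is \emph{Noetherian} if it has no infinite strictly increasing chain of
states. \emph{Casari's schema} is
\[
 \forall x\bigl((\psi\to\forall x\,\psi)\to\forall x\,\psi\bigr)\to\forall x\,\psi .
\]
We write $\vdashC$ for intuitionistic derivability with the universal closures
of its instances as additional axioms. The next lemma is known (see
\cite{Esakia}); we recall the proof.

\begin{lemma}
\label{lem:casari}
\begin{enumerate}
\item Casari's schema holds in every Noetherian model.
\item If $\Delta,\ \psi\to\forall x\,\psi\vdashC\psi$ and $x\notin\FV(\Delta)$,
then $\Delta\vdashC\forall x\,\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Suppose that $c$ forces the antecedent but not $\forall x\,\psi$. Take a
maximal $c'\geq c$ that does not force $\forall x\,\psi$. By maximality,
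$\psi(a)$ fails at $c'$ itself for some $a\in A_{c'}$, and
$c'\models\psi(a)\to\forall x\,\psi$. The antecedent now gives
$c'\models\forall x\,\psi$, a contradiction.

(2) The hypothesis gives
$\Delta\vdashC(\psi\to\forall x\,\psi)\to\forall x\,\psi$. Generalise over $x$
and apply the schema.
\end{proof}

\subsection{Finite and small countermodels}

Since Afrodite refutes formulas, we phrase the model properties in terms of
countermodels. The versions for satisfiability in \cite{Zielenkiewicz} are
obtained by negating all formulas of the class.

\begin{definition}[model properties]
A class $X$ of formulas has the \emph{finite model property} if each unprovable
member has a finite countermodel. It has \emph{small finite countermodels} if
there is a computable function $s$ such that each $\varphi\in X$ with a finite
countermodel has one of size at most $s(\varphi)$. It has the \emph{small model
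property} if both conditions hold.
\end{definition}

Intuitionistic logic has no prenex normal form, so we replace the prefixes of
\cite{BGG} by patterns.

\begin{definition}[pattern class]
Reading the kinds of the quantifiers along a branch of the syntax tree, from the
root, gives a word over $\{\forall^+,\exists^-,\forall^-,\exists^+\}$. Let $L$
be a nonempty set of such words that is \emph{subword-closed}, that is, closed
under deleting letters. The class $[L]$ consists of the formulas all of whose
branches give words in $L$.
\end{definition}

By Higman's lemma $L$ is regular, so membership in $[L]$ is decidable.

\section{Finite countermodels and frugal Afrodite strategies}
\label{sec:game}

Fix a detached formula $\varphi$. We first define its game. Then we turn a win
of Eros into a derivation with Casari's schema, and a win of Afrodite into a
small countermodel. This yields Theorem~\ref{thm:game}.

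\subsection{Reused variables}

\paragraph*{Notation.}
Let $V_0=\FV(\varphi)$; if $\varphi$ is closed, let $V_0$ consist of one new
variable instead. Let $V$ be $V_0$ together with the eigenvariables of
$\varphi$. Put $d=|V|$, let $n$ be the number of occurrences of subformulas, and
let $k$ be the largest number of choice variables free in one subformula.

An \emph{instance} is obtained from an occurrence of a subformula by replacing
all its free choice variables with members of $V$. It inherits the polarity of
the occurrence. There are at most $N=nd^k$ instances. As $\varphi$ is detached,
such a substitution changes nothing below an eigenquantifier of the subformula.
This has two consequences. No variable is captured, and for each eigenvariable
$x$ only one instance begins with the quantifier binding $x$, namely the
subformula of $\varphi$ itself. We can therefore define
\[
 h_x=\begin{cases}
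 \psi & \text{if this subformula is } \exists x\,\psi,\\
 \psi\to\forall x\,\psi & \text{if this subformula is } \forall x\,\psi,
 \end{cases}
\]
and $H(A)=\{h_x: x\in A\setminus V_0\}$ for $A\subseteq V$.

\paragraph*{Games.}
A \emph{position} of the \emph{frugal game} has the form $(A;\Gamma\vdash\tau)$.
Here $V_0\subseteq A\subseteq V$, the set $\Gamma$ consists of negative
instances, $\tau$ is a positive instance, and
\begin{equation}
 \FV(\Gamma)\cup\FV(\tau)\cup\FV(H(A))\subseteq A. \label{eq:inv}
\end{equation}
The set $A$ records the variables introduced so far. The play starts at
$(V_0;\emptyset\vdash\varphi)$. In each turn Eros selects an assumption or the
goal, and the matching move of Figure~\ref{fig:moves} is made. All moves
preserve (\ref{eq:inv}). A position is \emph{final} if $\tau\in\Gamma$ or
$\bot\in\Gamma$. Eros wins a play that reaches a final position. Afrodite wins
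all other plays, including those in which Eros has no move.

\begin{figure}[htb]
\centering
\begin{tabular}{lll}
 & Assumption & Result\\ \hline
(a1) & $\beta\to\gamma$ & Afrodite adds $\gamma$ to $\Gamma$, or makes $\beta$ the goal\\
(a2) & $\beta\lor\gamma$ & Afrodite adds $\beta$ or $\gamma$ to $\Gamma$\\
(a3) & $\beta\land\gamma$ & $\beta$ and $\gamma$ are added to $\Gamma$\\
(a4) & $\forall u\,\psi$ & Eros picks $a\in A$ and adds $\psi[u:=a]$ to $\Gamma$\\
(a5) & $\exists x\,\psi$ & $x$ is added to $A$, and $\psi$ to $\Gamma$\\[1ex]
 & Goal & Result\\ \hline
(b1) & $\beta\to\gamma$ & $\beta$ is added to $\Gamma$, and $\gamma$ becomes the goal\\
(b2) & $\beta\land\gamma$ & Afrodite makes $\beta$ or $\gamma$ the goal\\
(b3) & $\beta\lor\gamma$ & Eros makes $\beta$ or $\gamma$ the goal\\
(b4) & $\forall x\,\psi$ & $x$ is added to $A$, and $\psi$ becomes the goal\\
(b5) & $\exists u\,\psi$ & Eros picks $a\in A$ and makes $\psi[u:=a]$ the goal
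\end{tabular}
\caption{The moves of the frugal game, adapted from \cite{Urzyczyn}. The parts
of $(A;\Gamma\vdash\tau)$ that are not mentioned stay unchanged.}
\label{fig:moves}
\end{figure}

The essential change from the ordinary game is that (a5) and (b4) use $x$ even
when it is already in $A$. For example, consider the unprovable formula
$\lnot\lnot\forall x(P(x)\lor\lnot P(x))$. Eros can reach the goal
$P(x)\lor\lnot P(x)$ twice. The first time he picks $\lnot P(x)$ and gains the
assumption $P(x)$. The second time he picks $P(x)$ and wins.

The set $A$ plays the part of the existence predicate in the eSkolemization of
Baaz and Iemhoff \cite{BI}. They showed that this kind of Skolemization
preserves provability in both directions for the quantifiers $\exists^-$. For
$\forall^+$ it does not, as the example shows. We shall see that what the game
captures then is finite validity.

\paragraph*{Strategies.}
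There are finitely many positions. Each position won by Eros thus has a
\emph{rank}, the least number of turns in which he can force a final position.
We call the other positions \emph{safe}. A safe position is not final, and every
move of Eros from it has at least one safe outcome. So Afrodite has a winning
strategy exactly from the safe positions.

\begin{proposition}
\label{prop:eros}
If Eros wins from $(A;\Gamma\vdash\tau)$, then $H(A),\Gamma\vdashC\tau$. If
$\varphi$ has no quantifier $\forall^+$, then Casari's schema is not needed.
\end{proposition}
\begin{proof}
We use induction on the rank. The claim is clear for final positions. Otherwise
take a move all of whose outcomes have smaller rank. The moves other than (a5)
and (b4) keep $A$ fixed, and each is a rule of intuitionistic logic read
backwards, so the claim follows from the induction hypothesis.

In (a5) we have $\exists x\,\psi\in\Gamma$ and $h_x=\psi$, so the hypothesis
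reads $H(A),\Gamma,\psi\vdashC\tau$. If $x\in A$, then $\psi\in H(A)$ and we are
done. If $x\notin A$, then by (\ref{eq:inv}) it is not free in $H(A)$, $\Gamma$
or $\tau$, and we eliminate the existential quantifier.

In (b4) we have $\tau=\forall x\,\psi$, and the hypothesis reads
\[
 H(A),\ \Gamma,\ \psi\to\forall x\,\psi\ \vdashC\ \psi .
\]
If $x\in A$, then $\psi\to\forall x\,\psi$ belongs to $H(A)$, and modus ponens
gives $\tau$. If $x\notin A$, then by (\ref{eq:inv}) it is not free in $H(A)$ or
$\Gamma$, and Lemma~\ref{lem:casari}(2) gives $\tau$. This is the only use of
the schema.
\end{proof}

\subsection{Construction of the countermodel}

Order the pairs $(A,\Gamma)$ by inclusion in both coordinates. Call a pair
\emph{saturated} if, for some $\tau$, it is maximal among the pairs for which
$(A;\Gamma\vdash\tau)$ is a safe position. By finiteness, every safe position
extends to a safe position with the same goal and a saturated pair.

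If $(A,\Gamma)$ is maximal for $\tau$, a safe outcome of (a1)--(a5) that keeps
the goal $\tau$ cannot enlarge the pair. Hence $\bot\notin\Gamma$ and:
\begin{itemize}
\item[(s1)] if $\beta\to\gamma\in\Gamma$, then $\gamma\in\Gamma$ or
 $(A;\Gamma\vdash\beta)$ is safe;
\item[(s2)] if $\beta\lor\gamma\in\Gamma$, then $\beta\in\Gamma$ or $\gamma\in\Gamma$;
\item[(s3)] if $\beta\land\gamma\in\Gamma$, then $\beta,\gamma\in\Gamma$;
\item[(s4)] if $\forall u\,\psi\in\Gamma$, then $\psi[u:=a]\in\Gamma$ for all $a\in A$;
\item[(s5)] if $\exists x\,\psi\in\Gamma$, then $x\in A$ and $\psi\in\Gamma$.
\end{itemize}
Assume that the starting position is safe. Let $\eM_\varphi$ be the model whose
states are the saturated pairs. The domain of $(A,\Gamma)$ is $A$, and the atoms
true there are those in $\Gamma$. Each variable in $A$ denotes itself.

\begin{proposition}
\label{prop:afrodite}
Let $c=(A,\Gamma)$ be a state of $\eM_\varphi$.
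\begin{enumerate}
\item If $\alpha\in\Gamma$, then $c\models\alpha$.
\item If $(A;\Gamma\vdash\alpha)$ is a safe position, then $c\not\models\alpha$.
\end{enumerate}
\end{proposition}
\begin{proof}
We prove both parts, for all states at once, by induction on the number of
connectives and quantifiers in $\alpha$. For atoms and $\bot$ they hold by the
definition of the model, since safe positions are not final.

(1) The cases of $\lor$, $\land$ and $\exists$ follow from (s2), (s3) and (s5).
For the other two, note that $\alpha$ is also an assumption of every state
$c'\geq c$. If $\alpha=\beta\to\gamma$, then (s1) and the induction hypothesis
give $c'\models\gamma$ or $c'\not\models\beta$. If $\alpha=\forall u\,\psi$,
then (s4) gives $c'\models\psi[u:=a]$ for every $a$ in the domain of $c'$. In
both cases $c\models\alpha$.

(2) If $\alpha$ is a conjunction, then by (b2) some conjunct is a safe goal for
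the same pair. If it is a disjunction, then by (b3) both disjuncts are. If
$\alpha=\exists u\,\psi$, then by (b5) every $\psi[u:=a]$ with $a\in A$ is. In
these cases we apply the induction hypothesis at $c$.

If $\alpha=\beta\to\gamma$, then $(A;\Gamma\cup\{\beta\}\vdash\gamma)$ is safe.
Saturating it gives a state $c'\geq c$ that forces $\beta$ and not $\gamma$. If
$\alpha=\forall x\,\psi$, then $(A\cup\{x\};\Gamma\vdash\psi)$ is safe.
Saturating it gives a state $c'\geq c$ that has $x$ in its domain and does not
force $\psi$. In both cases $c\not\models\alpha$.
\end{proof}

We can now put the two propositions together.

\begin{theorem}
\label{thm:game}
For a detached formula $\varphi$ the following are equivalent:
\begin{enumerate}
\item $\varphi$ has a finite countermodel;
\item $\varphi$ has a Noetherian countermodel;
\item $\varphi$ is not derivable with Casari's schema;
\item Afrodite has a winning strategy in the frugal game of $\varphi$;
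\item $\varphi$ has a countermodel with at most $d$ elements and at most
 $2^{d+nd^k}$ states.
\end{enumerate}
If $\varphi$ has no quantifier $\forall^+$, they are also equivalent to the
intuitionistic unprovability of $\varphi$.
\end{theorem}
\begin{proof}
The implications from (5) to (1) and from (1) to (2) are trivial.
Lemma~\ref{lem:casari}(1) leads from (2) to (3). Since $H(V_0)=\emptyset$,
Proposition~\ref{prop:eros} leads from (3) to (4); in the absence of $\forall^+$
it leads to (4) from plain unprovability. Given (4), saturate the starting
position. By Proposition~\ref{prop:afrodite} the resulting state of
$\eM_\varphi$ refutes $\varphi$, and this model meets the bounds in (5).
\end{proof}

Neither bound can be improved much. The formula
\[
 P_1(z)\land\bigwedge_{1<i\leq d}\exists x_i\,P_i(x_i)\land
 \forall u\bigwedge_{i<j}\lnot(P_i(u)\land P_j(u))\ \to\ \bot
\]
needs $d$ elements. For the states, take free variables $0,1$ and $m$-ary
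predicates $G,T,F$, and read binary words of length $m$ as numbers. Let the goal
be $G(0^m)$. Assume $\forall\bar u\,\lnot(T(\bar u)\land F(\bar u))$ and, for
each $j<m$, the universal closure over $\bar u$ of
\[
 \bigl((T(b)\to G(b'))\lor(F(b)\to G(b'))\bigr)\to G(b),
 \qquad b=\bar u01^j,\quad b'=\bar u10^j .
\]
This is a $\Sigma_1$ formula with $O(m^2)$ symbols. It is refuted on the tree of
words $w\in\{T,F\}^*$ shorter than $2^m$, with domain $\{0,1\}$, where $w$
forces $G(b)$ and $w_b(b)$ exactly for $b<|w|$. On the other hand, a state that
forces the assumptions and refutes $G(b)$, with $b<2^m-1$, lies below two states
refuting $G(b+1)$, one forcing $T(b)$ and the other $F(b)$. These have no common
upper bound. So every countermodel has at least $2^{2^m-1}$ states.

\subsection{Deciding finite validity}

For $\Pi_1$ the game has a simple description. Let $\varphi^\circ$ be the result
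of erasing all quantifiers of $\varphi$, after the renaming of
Section~\ref{sec:prelim}. We treat its distinct atoms as distinct propositional
letters.

\begin{proposition}
\label{prop:erase}
A $\Pi_1$ formula $\varphi$ is finitely valid if and only if $\varphi^\circ$ is
a theorem of intuitionistic propositional logic.
\end{proposition}
\begin{proof}
The implication $\varphi\to\varphi^\circ$ is provable, by monotonicity from
$\forall x\,\psi\to\psi$ and $\psi\to\exists x\,\psi$. If $\varphi^\circ$ is not
a theorem, it has a finite propositional countermodel. Give that model the
constant domain $V$. It then refutes $\varphi^\circ$, and hence $\varphi$.

Conversely, if $\varphi$ has a finite countermodel, then $\eM_\varphi$ is
defined. Read it as a propositional model, in which an atom holds at
$(A,\Gamma)$ when it belongs to $\Gamma$. The proof of
Proposition~\ref{prop:afrodite} goes through with $\alpha^\circ$ in place of
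$\alpha$ in the conclusions. For an assumption $\exists x\,\psi$ we use (s5).
For a goal $\forall x\,\psi$ we find $c'\geq c$ refuting $\psi^\circ$, so $c$
refutes $\psi^\circ$ too. No other quantifier case occurs. Thus
$\varphi^\circ$ is refuted.
\end{proof}

\begin{theorem}
\label{thm:complexity}
When the signature is not fixed, finite validity is
\begin{enumerate}
\item \textsc{Expspace}-complete for detached formulas and for $\Pi_2$;
\item \textsc{Pspace}-complete for detached formulas with any fixed bound on
 $k$, for $\Pi_1$, and for one-variable formulas.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:game} we have to decide whether Eros wins. If he does, he
can win by decreasing the rank, and so without repeating a position. The pair
$(A,\Gamma)$ only grows, so such a play has at most $(d+N)N$ positions. The
problem is thus solvable in alternating time, and hence in space, polynomial in
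$N$ and the length of $\varphi$. The number $N=nd^k$ is at most exponential, and
it is polynomial for bounded $k$. We have $k=0$ for $\Pi_1$ and $k\leq1$ for
one-variable formulas.

For $\Sigma_1$, and in particular for propositional formulas, finite validity
coincides with provability by Theorem~\ref{thm:game}. Provability is
\textsc{Expspace}-hard for $\Sigma_1$ \cite{SUZ} and \textsc{Pspace}-hard for
propositional formulas \cite{Statman}.
\end{proof}

The calculus $\mathrm{M^+IPC}$ axiomatises the one-variable fragment of
$\vdashC$ \cite[Section~5]{BBI}. By Theorems~\ref{thm:game}
and~\ref{thm:complexity} it is \textsc{Pspace}-complete.

\section{Finite countermodels and register machines}
\label{sec:machines}

We now let one eigenquantifier depend on one choice variable. In classical logic
this gives the Ackermann class, which has small models \cite{BGG}. In a Kripke
model, however, the truth value of an atom is a set of states, and such a set
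can store a number. We use this to simulate a machine, then reduce the signature
to one predicate, and finally classify the pattern classes.

\subsection{Machines and the ladder}

\paragraph*{Machines.}
A machine $M$ has registers $1,\dots,m$, initially zero, and finitely many
labels. Among them are an initial label $\ell_0$ and two halting labels $\acc$
and $\rej$. Each non-halting label carries one instruction, either ``increment
register $i$ and go to $\ell'$'' or ``if registers $i$ and $j$ are equal go to
$\ell'$, else go to $\ell''$''. We add a register $0$, the \emph{clock}, which
is incremented in every step. No register ever exceeds the clock.

These machines simulate counter machines \cite{Minsky}: a counter is the
difference of two registers, which count its increments and its decrements. So
the set of accepting machines is $\Sigma^0_1$-complete, and it is recursively
inseparable from the set of rejecting machines.

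\paragraph*{The ladder.}
We store numbers in the Rieger--Nishimura ladder \cite{Nishimura}. Frames of
this sort are a familiar way to encode counters in propositional logics
\cite{CZ}. The points of the ladder are $0,1,2,\dots$, and $i$ is strictly above
$j$ when $i\leq j-2$. The sets
\[
 X_n=\{0,\dots,n\},\qquad Y_n=\{0,\dots,n-1\}\cup\{n+1\}
\]
are upward closed. For any formulas $\alpha_0,\beta_0$ put
\begin{equation}
 \alpha_{n+1}=\alpha_n\lor\beta_n,\qquad \beta_{n+1}=\beta_n\to\alpha_n .
 \label{eq:RN}
\end{equation}
If $\alpha_n$ and $\beta_n$ hold exactly on $X_n$ and $Y_n$, then $\alpha_{n+1}$
and $\beta_{n+1}$ hold exactly on $X_{n+1}$ and $Y_{n+1}$. Indeed,
$Y_n\setminus X_n=\{n+1\}$, and $Y_{n+1}$ is the set of points that are neither
equal to $n+1$ nor below it.

\subsection{Runs in Kripke models}

We use a propositional letter $r$, a unary predicate $Q_\ell$ for each label,
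and unary predicates $U_i,W_i$ for $0\leq i\leq m$. Write $\nr\alpha$ for
$\alpha\to r$, and put
\begin{align*}
\eq_{ij}(x)&= U_i(x)\leftrightarrow U_j(x),\\
\keep_i(x,y)&=(U_i(y)\leftrightarrow U_i(x))\land(W_i(y)\leftrightarrow W_i(x)),\\
\inc_i(x,y)&=\bigl(U_i(y)\leftrightarrow (U_i(x)\lor W_i(x))\bigr)\\
 &\qquad\land\bigl(W_i(y)\leftrightarrow(W_i(x)\to U_i(x))\bigr),\\
\ok(y)&=\nr(W_0(y)\to U_0(y))\land
 \bigwedge_{\ell\neq\ell'}\nr(Q_\ell(y)\land Q_{\ell'}(y)),\\
\init(y)&=\ok(y)\land Q_{\ell_0}(y)\\
 &\qquad\land\bigwedge_i\bigl((U_i(y)\leftrightarrow U_0(y))\land(W_i(y)\leftrightarrow W_0(y))\bigr).
\end{align*}
For each label $\ell\neq\rej$ define $\step_\ell(x,y)$ as follows. If $\ell$
increments register $i$ and goes to $\ell'$, it is
\[
 Q_\ell(x)\land Q_{\ell'}(y)\land\inc_0(x,y)\land\inc_i(x,y)\land
 \bigwedge_{j\neq0,i}\keep_j(x,y).
\]
If $\ell$ compares registers $i$ and $j$, it is
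\begin{multline*}
 Q_\ell(x)\land
 \bigl((\eq_{ij}(x)\land Q_{\ell'}(y))\lor(\nr\eq_{ij}(x)\land Q_{\ell''}(y))\bigr)\\
 \land\inc_0(x,y)\land\bigwedge_{p\neq0}\keep_p(x,y).
\end{multline*}
After accepting, the machine restarts:
$\step_{\acc}(x,y)=Q_{\acc}(x)\land\init(y)$. Finally let
\begin{align*}
 \theta(x,y)&=\ok(y)\land\bigvee_{\ell\neq\rej}\step_\ell(x,y), &
 \Theta&=\forall x\,\nr\nr\exists y\,\theta,\\
 \Phi_M&=(\forall x\exists y\,\theta)\to r, &
 \Psi_M&=\Theta\to\nr\exists v\,\init(v).
\end{align*}
None of these formulas contains $\bot$.

\begin{proposition}
\label{prop:sound}
If $M$ rejects, then $\Psi_M$ is provable. If $\Phi_M$ or $\Psi_M$ has a
countermodel with finitely many states, then $M$ accepts.
\end{proposition}
\begin{proof}
A countermodel of either formula has a state $c_0$ that forces $\Theta$ and not
$r$. Choose $a_0\in A_{c_0}$. In the case of $\Psi_M$ we can choose $c_0$ and
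$a_0$ so that also $c_0\models\init(a_0)$. Given $c_t\geq c_0$ not forcing $r$
and $a_t\in A_{c_t}$, the formula $\Theta$ shows that
$c_t\not\models\nr\exists y\,\theta(a_t,y)$. So there are $c_{t+1}\geq c_t$ and
$a_{t+1}$ such that $c_{t+1}$ forces $\theta(a_t,a_{t+1})$ and not $r$.

Let $\eT$ be the set of quantifier-free formulas, with parameters among the
$a_t$, that are forced at some state of this chain. It is closed under
intuitionistic consequence, it contains a disjunct of each of its disjunctions,
and $r\notin\eT$. For each $t$ it contains $\step_\ell(a_t,a_{t+1})$ for some
$\ell\neq\rej$. If $\ok(a_t)\in\eT$, as is the case for $t\geq1$, this $\ell$ is
the only label with $Q_\ell(a_t)\in\eT$. We call it the label of $a_t$.

\emph{Claim.} Suppose that $\init(a_s)\in\eT$, and define $\alpha_n,\beta_n$ by
(\ref{eq:RN}) from $\alpha_0=U_0(a_s)$ and $\beta_0=W_0(a_s)$. If after $t$
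steps $M$ has label $\ell$ and register values $n_0,\dots,n_m$, then $a_{s+t}$
has label $\ell$, and $\eT$ contains
\[
 U_i(a_{s+t})\leftrightarrow\alpha_{n_i}\quad\text{and}\quad
 W_i(a_{s+t})\leftrightarrow\beta_{n_i}\qquad(0\leq i\leq m).
\]

For $t=0$ this is the definition of $\init$. Assume the claim up to time $t$,
and let $M$ make a further step. Then $\step_\ell(a_{s+t},a_{s+t+1})\in\eT$. Its
conjuncts $\inc$ and $\keep$ give the equivalences at time $t+1$, and after an
increment the label is correct. It remains to check a comparison of registers
$i$ and $j$.

If $n_i=n_j$, then $\eq_{ij}(a_{s+t})\in\eT$. Hence
$\nr\eq_{ij}(a_{s+t})\notin\eT$, and the next label is $\ell'$. Otherwise we may
assume that $n=n_i<n_j$. The formula $\beta_n\to\alpha_{n_j}$ is provable by
(\ref{eq:RN}). If $\eq_{ij}(a_{s+t})$ were in $\eT$, then so would be
$\beta_n\to\alpha_n$. As $n\leq t$, the claim for the clock at time $n$ would
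put $W_0(a_{s+n})\to U_0(a_{s+n})$ in $\eT$, and $\ok(a_{s+n})$ would give
$r\in\eT$. So $\eq_{ij}(a_{s+t})\notin\eT$, and the next label is $\ell''$. This
proves the claim.

No $a_t$ has label $\rej$. Thus $M$ does not reject if $\init(a_s)\in\eT$ for
some $s$. Taking $s=0$, we see that for a rejecting $M$ the formula $\Psi_M$ has
no countermodel, so it is provable.

Now let the model have finitely many states. The chain is eventually equal to a
state $c$, and $\eT$ consists of the formulas forced at $c$. Let $S_t$ be the
set of states $c'\geq c$ that force $U_0(a_t)$. If $t\geq1$ and the label of
$a_t$ is not $\acc$, then $c$ forces $\inc_0(a_t,a_{t+1})$. By $\ok(a_t)$ it
does not force $W_0(a_t)\to U_0(a_t)$. Hence $S_t\subsetneq S_{t+1}$. It follows
that infinitely many $a_t$ have label $\acc$. In particular $\init(a_s)\in\eT$
for some $s$, so $M$ does not reject. If $M$ ran forever, then by the claim no
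$a_{s+t}$ would have label $\acc$. Therefore $M$ accepts.
\end{proof}

Call a model of this signature \emph{standard} if it is finite, has a constant
domain and a least state $o$, forces $r$ exactly at the states other than $o$,
and has an element $a_*$ that satisfies all unary predicates at all states.

\begin{proposition}
\label{prop:model}
If $M$ accepts, then $\Phi_M$ and $\Psi_M$ fail at the least state of a standard
model.
\end{proposition}
\begin{proof}
Let $M$ accept after $K$ steps. The states are the points $0,\dots,K+1$ of the
ladder and a new least state $o$. The domain is $\{a_0,\dots,a_K,a_*\}$, and $r$
and $a_*$ are interpreted as required. Suppose that after $t$ steps the label is
$\ell$ and the values are $n_0,\dots,n_m$. Let $U_i(a_t)$ hold exactly on
$X_{n_i}$ and $W_i(a_t)$ exactly on $Y_{n_i}$. Let $Q_\ell(a_t)$ hold
everywhere, and $Q_{\ell'}(a_t)$ nowhere for $\ell'\neq\ell$.

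The state $o$ forces $\nr\alpha$ if and only if it does not force $\alpha$. The
implication $W_i(a_t)\to U_i(a_t)$ fails at the point $n_i+1$, and so at $o$.
Hence $o$ forces every $\ok(a_t)$, and also $\init(a_0)$. By the same fact and
the remark after (\ref{eq:RN}), it forces $\inc_i(a_t,a_{t+1})$ whenever
register $i$ is incremented in that step. It forces $\keep_i(a_t,a_{t+1})$ for
the other registers, and it forces $\eq_{ij}(a_t)$ exactly when $n_i=n_j$.

Thus $o$ forces $\theta(a_t,a_{t+1})$ for $t<K$. Through $\step_{\acc}$ it also
forces $\theta(a_K,a_0)$ and $\theta(a_*,a_0)$. The domain is constant, so $o$
forces $\forall x\exists y\,\theta$, and therefore $\Theta$. It forces
$\exists v\,\init(v)$ and does not force $r$.
\end{proof}

\subsection{One predicate}

We remove all unary predicates but one by attaching small frames to the states,
in the manner of \cite{RS}. The substitution has to be quantifier-free, so that
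it does not change the pattern.

List the unary predicates used so far as $R_1,\dots,R_p$. Let $P$ be a new unary
predicate and $q$ a new letter. Let $\gamma_n(x)$ be the formula $\alpha_n$ of
(\ref{eq:RN}) for $\alpha_0=P(x)$ and $\beta_0=\lnot P(x)$. Put
\begin{align*}
 \lambda&=\lnot\lnot q\lor(\lnot\lnot q\to q),\\
 \sigma_i(x)&=(q\to\gamma_{i+1}(x))\to\bigl(q\lor(q\to\gamma_i(x))\bigr),\\
 R_i^*(x)&=\lambda\lor(\lambda\to\sigma_i(x)),\\
 r^*&=\lambda\lor\bigl((\lnot\lnot q\to q)\to (q\lor\lnot q)\bigr).
\end{align*}
For a sentence $\chi$ over $R_1,\dots,R_p,r$, let $\chi^*$ be the result of
substituting $R_i^*$ for $R_i$ and $r^*$ for $r$. Let $\chi^\dagger$ be $\chi^*$
with $q$ replaced by $P(z)$, where $z$ is a new free variable.

\begin{proposition}
\label{prop:one}
\begin{enumerate}
\item If $\chi^*$ or $\chi^\dagger$ has a countermodel, then so has $\chi$. The
same holds for finite countermodels.
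\item If $\chi$ does not contain $\bot$ and fails at the least state of a
standard model, then $\chi^*$ and $\chi^\dagger$ have finite countermodels.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Keep the refuting state and the states above it, and interpret $R_i$ and $r$
by the formulas substituted for them.

(2) Call the states of the standard model \emph{old}. We keep the domain and add
the following \emph{new} states, closing the order under transitivity:
\begin{itemize}
\item a state $e^-$ above all old states;
\item a state $f$ above $o$ and below $e^-$, and a state $e^+$ above $f$;
\item for each old $c$ and each $1\leq j\leq p$, a state $g_{c,j}$ above $c$,
 and above $g_{c,j}$ a separate copy of the points $0,\dots,j+1$ of the ladder.
\end{itemize}
The new states form an upward closed set. The letter $q$ holds exactly at $e^+$
and in the copies of the ladder. The atom $P(a)$ holds at $e^+$. In the copy
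above $g_{c,j}$ it holds everywhere if $c\models R_j(a)$ in the standard model,
and only at the point $0$ otherwise. It holds at no other state.

\emph{The formula $\lambda$ holds exactly at the new states.} The states $e^-$
and $f$ force $\lnot\lnot q\to q$, and the other new states force $\lnot\lnot q$.
An old state $c$ refutes $\lnot\lnot q$ because it is below $e^-$, and refutes
$\lnot\lnot q\to q$ because it is below $g_{c,1}$.

\emph{The formula $r^*$ fails exactly at $o$.} The states that force
$\lnot\lnot q\to q$ are $e^-$, $f$ and those that force $q$. Among them only $f$
refutes $q\lor\lnot q$, and the only old state below $f$ is $o$.

\emph{Among the new states, $\sigma_i(a)$ fails exactly at the $g_{c,i}$ with
$c\not\models R_i(a)$.} The consequent of $\sigma_i(a)$ holds wherever $q$ does.
It also holds wherever $q\to P(a)$ does, and this covers $e^-$, $f$ and the
$g_{c,j}$ with $c\models R_j(a)$. Let now $c\not\models R_j(a)$. In the copy
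above $g_{c,j}$ the formulas $P(a)$ and $\lnot P(a)$ hold on $X_0$ and $Y_0$, so
$\gamma_n(a)$ holds at the points that belong to $X_n$. Hence $g_{c,j}$ forces
$q\to\gamma_n(a)$ if and only if $n\geq j+1$. It therefore refutes $\sigma_i(a)$
if and only if $i+1\geq j+1>i$, that is, if $i=j$.

By the last statement, an old state $c$ forces $R_i^*(a)$ if and only if
$R_i(a)$ holds at all old $c'\geq c$, that is, at $c$. Since $\chi$ does not
contain $\bot$, an induction on its subformulas $\xi$ now shows two things,
under every valuation. All new states force $\xi^*$, and an old state forces
$\xi^*$ exactly when it forces $\xi$ in the standard model. So $\chi^*$ fails at
$o$. Finally, $P(a_*)$ holds at the same states as $q$, so $\chi^\dagger$ fails
at $o$ when $z$ denotes $a_*$.
\end{proof}

Finite countermodels can be enumerated, so finite validity is a $\Pi^0_1$
problem. By Propositions~\ref{prop:sound}--\ref{prop:one}, the sentence
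$\Phi_M^*$ has a finite countermodel if and only if $M$ accepts. We have
obtained:

\begin{theorem}
\label{thm:AE}
Finite validity is $\Pi^0_1$-complete for sentences
$(\forall x\exists y\,\theta)\to\eta$, where $\theta$ and $\eta$ are
quantifier-free, may use all connectives, and contain just one unary predicate
and one propositional letter.
\end{theorem}

\subsection{The pattern classes}

Call the four words $\forall^-\exists^-$, $\forall^-\forall^+$,
$\exists^+\exists^-$ and $\exists^+\forall^+$ \emph{dependent}. Each consists of
a choice quantifier followed by an eigenquantifier.

\begin{theorem}
\label{thm:classes}
Fix a recursive relational signature with at least one predicate of positive
arity, and allow all connectives and free variables. Let $L$ be a nonempty
subword-closed set of patterns.
\begin{enumerate}
\item If $L$ contains neither a dependent word nor the word $\forall^+$, then
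$[L]$ has the small model property.
\item If $L$ contains $\forall^+$ but no dependent word, then $[L]$ does not
have the finite model property, but it has small finite countermodels.
\item If $L$ contains a dependent word, then $[L]$ has neither the finite model
property nor small finite countermodels. Finite validity is $\Pi^0_1$-complete
for $[L]$, and the provable members are recursively inseparable from those that
have a finite countermodel.
\end{enumerate}
In cases (1) and (2), finite validity is decidable in exponential space and
coincides with derivability with Casari's schema.
\end{theorem}
\begin{proof}
We write $P(x)$ for $P(x,\dots,x)$, where $P$ is a predicate of positive arity.

If $L$ has no dependent word, then $[L]\subseteq\Pi_2$, and
Theorems~\ref{thm:game} and~\ref{thm:complexity} give all the positive claims.
If $\forall^+\in L$, then $[L]$ contains
$\lnot\lnot\forall x(P(x)\lor\lnot P(x))$. This formula is finitely valid by
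Proposition~\ref{prop:erase}. It is refuted on the states $0<1<\cdots$ with
domain $\mathbb N$, where $P(a)$ holds at $c$ when $a<c$. This settles (1) and
(2).

For (3), recall that $\nr\exists v\,\xi$ is equivalent to $\forall v\,\nr\xi$.
So $\Theta$ has the four equivalent forms
\[
 \forall x\,\nr\nr\exists y\,\theta,\qquad
 \forall x\,\nr\forall y\,\nr\theta,\qquad
 \nr\exists x\,\nr\exists y\,\theta,\qquad
 \nr\exists x\forall y\,\nr\theta .
\]
As antecedents of $\Psi_M$ they give the four dependent words, in the order
listed above. The consequent can be written as $\nr\exists v\,\init(v)$, with
pattern $\exists^-$, or as $\forall v\,\nr\init(v)$, with pattern $\forall^+$.
Since $L$ is subword-closed, a suitable choice puts $\Psi_M^\dagger$ in $[L]$
for all $M$.

By Propositions~\ref{prop:sound}--\ref{prop:one}, the formula $\Psi_M^\dagger$
has a finite countermodel if and only if $M$ accepts, and it is provable if $M$
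rejects. This gives $\Pi^0_1$-completeness and inseparability. The finite model
property would make finite validity recursively enumerable for $[L]$, and small
finite countermodels would make it decidable. So both fail.
\end{proof}

\section{Conclusion}

For detached formulas, Afrodite has a finite countermodel exactly when she can
manage with one eigenvariable for each quantifier. Further eigenvariables help
her only against formulas whose countermodels all contain an infinite increasing
chain. The undecidability of provability in $\Pi_2$ comes entirely from these
formulas. A search for finite countermodels of a $\Pi_2$ formula can therefore
fix its set of elements in advance, and it will be complete and terminating.

We have not classified two natural variants. The reduction of
Section~\ref{sec:machines} uses disjunction, so it does not settle the patterns
of the language with only $\forall$ and $\to$, although
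Theorems~\ref{thm:game} and~\ref{thm:complexity} provide upper bounds there.
Also, the model $\eM_\varphi$ has growing domains, so Theorem~\ref{thm:game}
does not decide the existence of finite countermodels with a constant domain.

\end{document}
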